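\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage[square,sort]{natbib}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Tab}{{\cal T}}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{corol}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\op}{op}

\begin{document}
\title{The VC-Dimension of SQL Queries Through Counting Words}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Riondato, Akdere, \c{C}etintemel, Zdonik, and Upfal bounded the VC-dimension of
the select-join queries on $u$ tables with at most $m$ columns per table and $b$
Boolean operations per selection. We give a short proof of their theorem that
uses nothing about the VC-dimension beyond its definition. Restricted to a
finite set of tuples, a query is a short word over a small alphabet, and a
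shattered set needs a different word for each of its subsets. Selections and
joins are covered by the same count. The proof gives the original bound with its
original constants, and in fact gives the stronger bound $O(ub\log(umb))$, which
is optimal up to a constant factor for wide tables.
\end{abstract}

\section{Introduction}\label{sec:intro}
A query optimizer chooses among execution plans by predicting the fraction of
its input that each operation will return. This fraction, the selectivity, can
be read off a stored random sample of the database. A single sample serves a
whole class of queries once its size is proportional to the VC-dimension of the
class, so one would like to bound this dimension in terms of the syntax of the
queries.

The main theorem of \citet[Thm.~2]{RiondatoACZU11} is such a bound. For the
class $Q_{u,m,b}$ of select-join queries, defined in Sect.~\ref{sec:prelim}, it
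states that
\begin{equation}\label{eq:original}
VC(Q_{u,m,b})\le
12u^2(m+1)b\log((m+1)b)\,\log\bigl(3u^2(m+1)b\log((m+1)b)\bigr).
\end{equation}
Their proof climbs the query plan. It bounds the VC-dimension first for single
comparisons, then for selections, and then for joins, and at each new level it
uses Sauer's Lemma to turn the previous dimension into a number of subsets.

In this work we show that the intermediate dimensions are not needed. The whole
\texttt{WHERE} condition, joins included, is one Boolean formula on the
Cartesian product of the tables, and it is enough to count the ways of writing
it down. This removes from the proof Sauer's Lemma, the VC-dimension of
half-spaces, the enumeration of formula shapes by Catalan numbers, and the
separate analysis of joins. The bound improves as well: it becomes nearly linear
instead of nearly quadratic in $u$, and logarithmic instead of nearly linear
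in~$m$.

\paragraph{Outline.} Sect.~\ref{sec:prevwork} discusses earlier work and the
origin of the ideas we use, and Sect.~\ref{sec:prelim} fixes the definitions.
The proof of~\eqref{eq:original} is in Sect.~\ref{sec:vcdimqueries}, followed by
a lower bound. Sect.~\ref{sec:applications} records the resulting sample size.

\section{Related Work}\label{sec:prevwork}
The VC-dimension and its connection with uniform convergence are due to
\citet{VapnikC71}. In databases, \citet{Roy91} studied a complexity measure of
this kind for classes of selection queries, and \citet{HuLXAPRY22} showed that
selectivity functions are learnable when the VC-dimension of the queries is
bounded.

The only proof of~\eqref{eq:original} that we know in the literature is the
original one of \citet{RiondatoACZU11}. They view comparisons as half-spaces
(their Lemma~4), bound the dimension of Boolean combinations (Lemmas~3 and~5),
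and treat one join and then several joins through the cross-sections of a
shattered set (Lemmas~6 and~7). The last two lemmas carry side assumptions on
the dimensions of the selection classes, which we do not need. We keep their
model and their choice of the Cartesian product as the set of points.

The ingredients of our argument are classical. Comparing $2^n$ with a polynomial
bound on the number of projections is the usual way to bound a VC-dimension. It
appears in the original proof, in the work of \citet{BlumerEHW89} on unions and
intersections, and in that of \citet{BaumH89}, who apply it once to an entire
threshold network. Counting formulas to limit what they can express goes back to
\citet{RiordanS42}, and writing them in \L{}ukasiewicz's prefix notation is a
standard way to do the count. That a threshold splits $n$ ordered values in only
$O(n)$ ways is folklore.

Bounds of the same form as ours are known for related classes.
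\citet{GoldbergJ95} treat formulas of polynomial inequalities with real
parameters, using bounds on the number of sign patterns of polynomials. Closest
to our setting, \citet{LeboeufLM20} prove, by a recursion on subtrees, the bound
$O(N\log(N\ell))$ for decision trees of a fixed shape with $N$ internal nodes on
$\ell$ real features. We use neither result. Our contribution is the observation
that a direct count of words proves all of~\eqref{eq:original}, and more.

\section{Preliminaries}\label{sec:prelim}
We follow the model of \citet{RiondatoACZU11}. The parameters $u,m,b,k$ are
positive integers, and logarithms are in base~$2$. Fix tables
$\Tab_1,\dots,\Tab_u$ and let $X=\Tab_1\times\dots\times\Tab_u$. We regard $X$
as one table whose columns are those of all its factors, kept distinct even when
they share a name, and we write $M$ for the number of its columns. Each column
$C$ takes values in a totally ordered domain $D(C)$. A categorical domain is
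ordered arbitrarily.

\begin{defn}\label{def:predicate}
Let $\op\in\{<,>,\le,\ge,=,\neq\}$. A \emph{select clause} has the form
$C\op a$, where $C$ is a column and $a\in D(C)$. A \emph{join clause} has the
form $C\op C'$, where $C$ and $C'$ are distinct columns with a common domain. A
\emph{predicate} is a formula built from clauses with the binary operations
\texttt{AND} and \texttt{OR}. Its \emph{output} is the set of tuples of $X$ that
satisfy it. The empty predicate is allowed, and its output is $X$.
\end{defn}

Clauses are counted with repetitions. Allowing \texttt{NOT} would change
nothing, because De Morgan's laws move it to the clauses and the six operators
are closed under negation.

\begin{defn}\label{def:class}
Suppose that each $\Tab_i$ has at most $m$ columns. The class $Q_{u,m,b}$
consists of the conjunctions of at most $u-1$ join clauses and at most $u$
\emph{selections}. A selection is a predicate made of select clauses on one
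table, with at most $b$ Boolean operations.
\end{defn}

A selection has at most $b+1$ clauses, so our upper bounds also hold if $b$ is
taken to count clauses. As in Lemmas~5 and~7 of \citet{RiondatoACZU11}, from
which~\eqref{eq:original} is derived, $m$ bounds the number of columns of a
table that are available to the class. We show in Sect.~\ref{sec:lower} that it
would not suffice to bound the number of columns named in each individual query.

\begin{defn}\label{def:vc}
A class $Q$ of predicates \emph{shatters} a finite set $A\subseteq X$ if every
subset of $A$ has the form $A\cap r$, where $r$ is the output of a member of
$Q$. We call $A\cap r$ the \emph{projection} of that member on $A$. The
\emph{VC-dimension} $VC(Q)$ is the largest size of a set shattered by $Q$.
\end{defn}

\section{The VC-dimension of Classes of Queries}\label{sec:vcdimqueries}
We first bound the dimension of all predicates of a given length, and then
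substitute the length of a query in $Q_{u,m,b}$.

\subsection{Predicates as Words}\label{sec:words}

\begin{lemma}\label{lem:words}
If every predicate in $Q$ has at most $k$ clauses, then
$VC(Q)\le 4k\log(26kM^2)$.
\end{lemma}

\begin{proof}
Let $Q$ shatter a set $A$ of $n$ tuples. We may assume that $n\ge 8k$, since the
claimed bound exceeds $8k$.

The values that a column $C$ takes on $A$ divide $D(C)$ into at most $2n+1$
parts: the values themselves, and the gaps before, between, and after them. The
projection of $C\op a$ on $A$ depends only on $C$, on $\op$, and on the part
containing $a$. Hence the select clauses have at most $6M(2n+1)$ projections.
There are at most $6M(M-1)$ join clauses. Let $\Sigma$ be the alphabet whose
letters are the projections of all clauses, together with the two symbols $\cap$
and $\cup$. Since $n\ge 8$,
\[
2\le|\Sigma|\le 12Mn+6M^2+2\le 13M^2n .
\]

Write a predicate of $Q$ in prefix notation, replacing each clause by its
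projection, \texttt{AND} by $\cap$, and \texttt{OR} by $\cup$. For example,
$(S_1\cup S_2)\cap S_3$ is written ${\cap}\,{\cup}\,S_1S_2S_3$. The result is a
word of at most $2k-1$ letters. Prefix notation is unambiguous, so the word
determines the projection of the predicate. All $2^n$ subsets of $A$ are such
projections, and therefore
\[
2^n\le\sum_{i=0}^{2k-1}|\Sigma|^i<|\Sigma|^{2k}\le(13M^2n)^{2k}.
\]

Put $x=n/(2k)$. Since $x\ge4$, we have $x\le 2^{x/2}$, and taking $2k$-th roots
gives
\[
2^x<26kM^2x\le 26kM^2\,2^{x/2}.
\]
Thus $x<2\log(26kM^2)$, that is, $n<4k\log(26kM^2)$.
\end{proof}

\subsection{General Queries}\label{sec:general}

\begin{thm}\label{thm:main}
Let $k=ub+2u-1$ and $z=u^2(m+1)b$. Then
\[
VC(Q_{u,m,b})\;\le\;4k\log(26ku^2m^2)\;\le\;12z\log(3z).
\]
In particular, $VC(Q_{u,m,b})=O(ub\log(2umb))$, and~\eqref{eq:original} holds
for all $u,m,b\ge1$.
\end{thm}

\begin{proof}
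A query has at most $u(b+1)+(u-1)=k$ clauses, and $M\le um$, so
Lemma~\ref{lem:words} gives the first inequality. We have $k\le u^2b+u^2\le z$
and $um\le z$, so $26ku^2m^2\le(3z)^3$, which gives the second. The right-hand
side of~\eqref{eq:original} is $12y\log(3y)$ with $y=z\log((m+1)b)\ge z$.
\end{proof}

This completes the proof of~\eqref{eq:original}. Note that
Lemma~\ref{lem:words} does not depend on how the clauses are arranged. It
applies equally to cyclic joins, to disjunctions of join conditions, and to
self-joins, for which a table is repeated in $X$. It also applies when the
queries choose their tables from a larger database, with $X$ the product of all
the tables.

\subsection{A Lower Bound}\label{sec:lower}
The next lemma plays no part in the proof above. It shows that the count loses
little. We use the standard device of one coordinate per subset, which also
underlies the logarithmic VC-dimension of axis-parallel cuts~\citep{Gey18}.

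\begin{lemma}\label{lem:lower}
For all $u,b\ge1$ and $m\ge3$ there are tables for which
$VC(Q_{u,m,b})\ge u\lceil b/2\rceil\lfloor\log(m-1)\rfloor$.
\end{lemma}

\begin{proof}
Let $h=\lceil b/2\rceil$ and $d=\lfloor\log(m-1)\rfloor$. Consider a table with
a column $G$ and a column $C_J$ for each $J\subseteq\{1,\dots,d\}$, which makes
$1+2^d\le m$ columns. It contains an all-zero tuple $t_0$ and, for $1\le i\le h$
and $1\le j\le d$, a tuple $t_{ij}$ in which $G=i$, and $C_J$ is $1$ if $j\in J$
and $0$ otherwise. For any $J_1,\dots,J_h$, the selection
\[
\bigwedge_{i=1}^{h}\,(G\neq i\ \vee\ C_{J_i}=1)
\]
has $2h-1\le b$ Boolean operations and returns $t_0$ and exactly those $t_{ij}$
with $j\in J_i$. Thus a selection can return $t_0$ together with any prescribed
set of the other $hd$ tuples.

Take $u$ copies of this table, and let $A$ consist of the $uhd$ elements of $X$
with exactly one component different from $t_0$. By choosing the $u$ selections
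independently we obtain every subset of $A$. If the tables are required to be
joined, equijoins on the all-zero column $C_\emptyset$ leave the output
unchanged.
\end{proof}

For $m\ge\max\{3,ub\}$ we have $\log(2umb)=O(\log m)$, so in this range
Thm.~\ref{thm:main} is optimal up to a constant factor. Moreover, for $u=b=1$
each query in the construction names only two columns, while the dimension grows
without bound with the width of the table. This justifies the meaning given to
$m$ in Def.~\ref{def:class}.

\section{Estimating Query Selectivity}\label{sec:applications}
The \emph{selectivity} of a query with output $r$ is $|r|/|X|$. We recall the
sampling theorem for classes of bounded
VC-dimension~\citep{Talagrand94,LiLS01}. There is an absolute constant $c$ such
that the following holds for all $d\ge1$ and $0<\varepsilon,\delta<1$. If
$VC(Q)\le d$ and at least $c\varepsilon^{-2}(d+\log(1/\delta))$ tuples are drawn
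independently and uniformly from $X$, then with probability at least $1-\delta$
every query in $Q$ has selectivity within $\varepsilon$ of the fraction of the
sample that satisfies it. Substituting Thm.~\ref{thm:main} gives the following.

\begin{corol}
A uniform sample of $X$ of size
$O\bigl(\varepsilon^{-2}(ub\log(2umb)+\log(1/\delta))\bigr)$ suffices to
estimate the selectivities of all queries in $Q_{u,m,b}$ simultaneously to
within $\varepsilon$, with probability at least $1-\delta$.
\end{corol}

The sample can be stored table by table, as described by
\citet[Sect.~5]{RiondatoACZU11}. For $u=2$ and $m=b=5$, the bound on the
VC-dimension given by~\eqref{eq:original} is about $76{,}000$, and the one given
by Thm.~\ref{thm:main} is $782$.

\section{Conclusions}\label{sec:concl}
The theorem of Riondato et al.\ follows from two facts: on $n$ tuples a clause
has only $O(M^2n)$ possible projections, and a predicate with $k$ clauses is a
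word of fewer than $2k$ letters. Counting once for the whole query, rather than
once for each level of its plan, shortens the proof and sharpens the bound. The
bound has the right order for wide tables. For narrow tables, our upper and
lower bounds still differ by a factor logarithmic in $ub$.

\end{document}
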